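\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\M}{\mathcal{M}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Cyl}{\mathsf{Cyl}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\Rew}{\mathsf{Rew}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{A Short Correctness Proof for Lexicographic Optimization by Pruning
in Finite MDPs with Reachability or Safety Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Lexicographic Optimization by Pruning}
\institute{}
\maketitle

\begin{abstract}
We revisit two lexicographic problems on finite Markov decision processes
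(MDPs). One first maximizes the probability of reaching a set of sinks, or of
avoiding it, this maximum being positive. Conditionally on success, one then
minimizes the expected number of steps, or maximizes the expected mean payoff,
respectively. Busatto-Gaston et al.\ showed that each problem reduces to a
single-objective one in a pruned and rescaled MDP. We give a self-contained
proof of both theorems from the same two short lemmas, for arbitrary randomized
and history-dependent strategies. Each lemma is proved by summing an inequality
over the paths of length $n$ and letting $n$ grow.
\end{abstract}

\section{Introduction}

A strategy that reaches a target with the highest possible probability may still
be very slow. In the Frozen Lake game, for instance, a robot loses no
probability by wandering over a part of the ice that has no holes. It is
therefore natural to break ties with a second objective. Given two functions $f$
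and $g$ on the strategies of an MDP, and writing $\Sigma_f$ for the set of
maximizers of $f$, one looks for
\begin{equation}\label{eq:lex}
  \sigma\in\Sigma_f \quad\text{such that}\quad
  g(\sigma)\ge g(\tau)\ \text{ for all }\tau\in\Sigma_f .
\end{equation}

Busatto-Gaston, Chakraborty, Majumdar, Mukherjee, P\'erez and Raskin~\cite{BCM}
solve Eq.~\ref{eq:lex} in finite MDPs for two pairs of objectives. The first is
reachability followed by conditional expected length, and the second is safety
followed by conditional expected mean payoff. The target (or bad) states are
sinks, and the optimal probability from the initial state is positive. Their
algorithms delete the states of value zero and the actions that lose value,
rescale the remaining transitions, and optimize the second objective
\emph{unconditionally} in the resulting MDP $\M'$. Their main results, Theorems~1
and~3 of~\cite{BCM}, say that this is correct. The two cases are proved
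separately, through seventeen lemmas in total.\footnote{Counts and statement
numbers refer to the arXiv versions of the cited papers.}

\paragraph*{Our contribution.}
We prove both theorems, in the same setting, from two lemmas. Let $W$ be the
reachability or safety event, $\Val(s)$ its optimal probability from $s$, and
$s_0$ the initial state. Lemma~\ref{lem:loss} shows that a strategy falls short
of $\Val(s_0)$ by at least a constant times its probability of playing an action
that loses value. Lemma~\ref{lem:squeeze} relates the laws $\Pr$ and $\Pr'$ that
a strategy of $\M'$ induces in the original and in the pruned MDP. Every event
$C$ that depends on finitely many steps satisfies
\[
  \Pr(C\cap W)\ \le\ \Val(s_0)\,\Pr'(C)\ \le\ \Pr(C).
\]
Since $W$ is a limit of such events, the two bounds meet on $W$.

This removes most of the original argument. We do not show that a strategy can be
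improved by modifying it after a given history (Lemmas~2 and~7 of~\cite{BCM}).
For safety, we need no attractor of the bad states, no backward inductions and
no absorption estimate (Lemmas~8--14 and~17 of~\cite{BCM}). It suffices to note
that $\M'$ has no bad state. No result from the theory of MDPs is used in the
proofs. We also repair two small inaccuracies of~\cite{BCM}, which do not affect
the truth of its main results (Remarks~\ref{rem:null} and~\ref{rem:finite}).

\paragraph*{Related works.}
The reachability problem was studied in planning by
Teichteil-K\"onigsbuch~\cite{TK}, who gave dynamic programming equations for it.
Kolobov, Mausam and Weld~\cite[Section~6.1]{KMW} already construct $\M'$ for this
problem and sketch why it is correct. Linear programs that optimize accumulated
weights among the strategies with maximal reachability probability appear
in~\cite{BKKW} and~\cite[Proposition~9]{PB}. The rescaling is Doob's
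$h$-transform~\cite{Doob}, which is used for model checking Markov chains
in~\cite{BKKM}. Lemma~\ref{lem:loss} is a quantitative form of the principle of
Dubins and Savage~\cite{DS} that optimal strategies conserve value.

Closest to our proof is the \emph{conditioned MDP} of Kiefer, Mayr, Shirmohammadi
and Wojtczak~\cite[Section~IV]{KMSW}, introduced to study memory requirements in
countable MDPs. Their Lemma~6 and the proof of their Theorem~5 contain the
analogue of our Corollary~\ref{cor:cond} for all prefix-independent objectives.
Kiefer, Mayr, Shirmohammadi and Totzke~\cite[Section~6]{KMST} extend the
construction to non-optimal strategies by adding a losing sink. The two-sided
bound displayed above and the identity it yields are due to this line of work.
What we add is a shorter derivation for reachability and safety, and its use for
Eq.~\ref{eq:lex}. The argument in~\cite{KMSW} shows that an optimal strategy
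stays optimal after every history it can produce (their Lemma~20), and transfers
inequalities from cylinders to all measurable sets (their Lemma~8). Ours needs
neither step, and no MDP other than $\M$ and $\M'$.

\section{Preliminaries}

\subsection{Markov Decision Process}

\begin{definition}[Markov decision process]
An MDP $\M=(S,A,P)$ consists of finite sets $S$ of states and $A$ of actions, and
a partial map $P$ from $S\times A$ to probability distributions on $S$. An action
$a$ is \emph{legal} at $s$ when $P(s,a)$ is defined. Every state has a legal
action.
\end{definition}

We write $P(s,a,t)$ for $P(s,a)(t)$. A \emph{path} is a sequence
$s_0a_0s_1\ldots$, infinite or ending in a state, with $P(s_i,a_i,s_{i+1})>0$ at
every step. Its length is its number of actions, and $\rho_{|i}$ is the prefix of
$\rho$ of length $i$. For a finite path $\rho$, $\last(\rho)$ is its final state,
and the \emph{cylinder} $\Cyl(\rho)$ is the set of its infinite extensions. A
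\emph{sink} is a state whose only successor is itself.

A \emph{strategy} $\sigma$ assigns to each finite path $\rho$ a distribution
$\sigma(\rho,\cdot)$ on the actions legal at $\last(\rho)$. With an initial state
$s_0$, it defines a probability measure on the infinite paths from $s_0$. For
$\rho=s_0a_0\ldots s_n$,
\begin{equation}\label{eq:prod}
  \Pr_{\sigma,s_0}(\Cyl(\rho))
  =\prod_{i=0}^{n-1}\sigma(\rho_{|i},a_i)\,P(s_i,a_i,s_{i+1}).
\end{equation}
The corresponding expectation is $\E_{\sigma,s_0}$. The random variables $X_n$
and $Y_n$ are the state and the action at time $n$.

\subsection{Objectives and Values}

Throughout, the winning event $W$ and the set $G\subseteq S$ are of one of two
kinds:
\begin{itemize}
  \item \emph{reachability:} $T$ is a set of sinks, $W=\Diamond T$ is the event
  of visiting $T$, and $G=T$;
  \item \emph{safety:} $\Bad$ is a set of sinks, $W=\Box\neg\Bad$ is the event of
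  never visiting $\Bad$, and $G=S\setminus\Bad$.
\end{itemize}
In both cases a path moves between $G$ and its complement at most once, and it
wins exactly when it ends up in $G$. That is,
\begin{equation}\label{eq:limit}
  \mathbf 1_{\{X_n\in G\}}\longrightarrow \mathbf 1_W
  \quad\text{on every infinite path.}
\end{equation}
In particular, removing a finite prefix does not affect membership in $W$.

Let $\Val(s)=\sup_\sigma\Pr_{\sigma,s}(W)$. The strategies that attain this
supremum are \emph{optimal} from $s$, and they form the set $\Sigma_{s}(W)$. We
use two immediate properties of $\Val$. First, what $\sigma$ does after a finite
path $\rho$ is a strategy from $\last(\rho)$, so
\begin{equation}\label{eq:future}
  \Pr_{\sigma,s}(\Cyl(\rho)\cap W)\ \le\
  \Pr_{\sigma,s}(\Cyl(\rho))\,\Val(\last(\rho)).
\end{equation}
Second, from $s$ one can play any legal action $a$ and then come arbitrarily
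close to the value of the next state, so
\begin{equation}\label{eq:slack}
  \Delta(s,a):=\Val(s)-\sum_{t}P(s,a,t)\,\Val(t)\ \ge\ 0 .
\end{equation}
Let $\Opt$ be the set of legal pairs $(s,a)$ with $\Delta(s,a)=0$. By
Eq.~\ref{eq:slack}, if $\Val(s)=0$, then all successors of $s$ have value $0$ and
all legal pairs $(s,a)$ are in $\Opt$.

\section{Optimal Strategies and the Pruned MDP}

This section treats reachability and safety together. We fix an initial
state~$s_0$.

\subsection{Maximizing Probability to Win}

Let $\Dev$ be the event that $(X_i,Y_i)\notin\Opt$ for some $i$, and let
$\Sigma^{\Opt}_{s_0}$ be the set of strategies $\sigma$ with
$\Pr_{\sigma,s_0}(\Dev)=0$. Let $\delta>0$ be the least positive value of
$\Delta$, or $1$ if there is none.

\begin{lemma}\label{lem:loss}
For every strategy $\sigma$ and every state $s$,
\[
  \Pr_{\sigma,s}(W)+\delta\,\Pr_{\sigma,s}(\Dev)\ \le\ \Val(s).
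\]
In particular, $\Sigma_{s_0}(W)\subseteq\Sigma^{\Opt}_{s_0}$.
\end{lemma}

\begin{proof}
Sum Eq.~\ref{eq:future} over the paths of length $n$ from $s$, and use the
definition of $\Delta$ at each step:
\[
  \Pr_{\sigma,s}(W)\ \le\ \E_{\sigma,s}(\Val(X_n))
  \ =\ \Val(s)-\E_{\sigma,s}\Big(\sum_{i<n}\Delta(X_i,Y_i)\Big).
\]
The last sum is nonnegative, and it is at least $\delta$ if one of the first $n$
pairs is outside $\Opt$. Let $n\to\infty$. \qed
\end{proof}

\begin{remark}\label{rem:null}
In~\cite{BCM}, the strategies of $\Sigma^{\Opt}$ must respect $\Opt$ after
\emph{every} finite path. Read literally, the inclusion above then fails, since
an optimal strategy may do anything after a path of probability zero. This is why
we ignore such paths. The statements of the two main theorems do not involve this
set.
\end{remark}

\subsection{Conditioning on Winning}

In this subsection we assume $\Val(s_0)>0$.

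\begin{definition}[Pruned MDP~\cite{BCM}]\label{def:pruned}
The MDP $\M'=(S',A,P')$ has states $S'=\{s\in S\mid\Val(s)>0\}$. An action $a$ is
legal at $s\in S'$ when $(s,a)\in\Opt$, and then, for $t\in S'$,
\[
  P'(s,a,t)=P(s,a,t)\,\frac{\Val(t)}{\Val(s)} .
\]
\end{definition}

These numbers sum to $1$ because $\Delta(s,a)=0$. Every $s\in S'$ keeps an
action, as otherwise $\Dev$ would be certain from $s$ and Lemma~\ref{lem:loss}
would give $\Val(s)+\delta\le\Val(s)$. The paths of $\M'$ are the paths of $\M$
that stay in $S'$ and use only pairs of $\Opt$.

A strategy of $\M'$ is played in $\M$ by completing it arbitrarily. The result is
in $\Sigma^{\Opt}_{s_0}$, since a play can leave $\M'$ only by entering a state
of value $0$, and from then on all pairs are in $\Opt$. Conversely, any
$\sigma\in\Sigma^{\Opt}_{s_0}$ can be played in $\M'$ from $s_0$. Indeed, each
finite path that it produces there also has positive probability in $\M$, so
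$\sigma$ continues it within $\Opt$. We thus regard $\Sigma^{\Opt}_{s_0}$ as the
set of strategies of $\M'$ from $s_0$. We write $\Pr'$ and $\E'$ for
probabilities and expectations in $\M'$, and view $\Pr'_{\sigma,s_0}$ as a
measure on the infinite paths of $\M$.

\begin{lemma}\label{lem:squeeze}
Let $\Val(s_0)>0$. For every $\sigma\in\Sigma^{\Opt}_{s_0}$ and every event $B$,
\[
  \Pr_{\sigma,s_0}(B\cap W)=\Val(s_0)\,\Pr'_{\sigma,s_0}(B\cap W).
\]
\end{lemma}

\begin{proof}
We drop the subscripts. For every finite path $\rho$ of $\M$ from $s_0$,
\begin{equation}\label{eq:tele}
  \Val(s_0)\,\Pr'(\Cyl(\rho))=\Pr(\Cyl(\rho))\,\Val(\last(\rho)).
\end{equation}
Indeed, if $\rho$ is a path of $\M'$, the ratios of values telescope in
Eq.~\ref{eq:prod}. If not, both sides vanish, because $\rho$ either uses a pair
outside $\Opt$, or visits a state of value $0$ and hence ends in one.

Finite measures that agree on cylinders are equal, so we may take $B$ to be a
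cylinder. For large $n$, the event $B_n=B\cap\{X_n\in G\}$ is then a finite
disjoint union of cylinders. Sum Eq.~\ref{eq:tele} over them, bounding its
right-hand side from below by Eq.~\ref{eq:future} and from above by $\Val\le1$:
\[
  \Pr(B_n\cap W)\ \le\ \Val(s_0)\,\Pr'(B_n)\ \le\ \Pr(B_n).
\]
By Eq.~\ref{eq:limit}, both outer terms tend to $\Pr(B\cap W)$, and the middle
term tends to $\Val(s_0)\,\Pr'(B\cap W)$. \qed
\end{proof}

\begin{corollary}\label{cor:cond}
Let $\Val(s_0)>0$. A strategy $\sigma$ is optimal from $s_0$ iff
$\sigma\in\Sigma^{\Opt}_{s_0}$ and $\Pr'_{\sigma,s_0}(W)=1$. In that case,
$\Pr_{\sigma,s_0}(\,\cdot\mid W)=\Pr'_{\sigma,s_0}$.
\end{corollary}

\begin{proof}
The equivalence follows from Lemma~\ref{lem:loss} and from
Lemma~\ref{lem:squeeze} with $B=W$. For the last claim, divide the identity of
Lemma~\ref{lem:squeeze} by $\Pr_{\sigma,s_0}(W)=\Val(s_0)$. \qed
\end{proof}

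\section{Reachability and Conditional Length}

Here $W=\Diamond T$. Let $\len_T$ be the first time at which the path is in $T$,
with $\len_T=\infty$ if there is none.

\subsection*{Problem statement.}
Assuming $\Val(s_0)>0$, minimize $\E_{\sigma,s_0}(\len_T\mid\Diamond T)$ over
$\sigma\in\Sigma_{s_0}(\Diamond T)$. The assumption is implicit in~\cite{BCM},
since the conditional expectation is undefined without it.

\begin{algorithm}[ht]
\caption{(from~\cite{BCM})}\label{alg:reach}
\begin{algorithmic}[1]
  \State Build the MDP $\M'$ of Definition~\ref{def:pruned} for $W=\Diamond T$.
  \State Return a strategy $\sigma^*$ of $\M'$ that minimizes
  $\E'_{\sigma,s_0}(\len_T)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{BCM}}]\label{thm:reach}
Let $T$ be a set of sinks of a finite MDP $\M$, and let $\Val(s_0)>0$. Every
output $\sigma^*$ of Algorithm~\ref{alg:reach} satisfies:
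\begin{enumerate}
  \item $\Pr_{\sigma^*,s_0}(\Diamond T)=\Val(s_0)$;
  \item $\displaystyle\E_{\sigma^*,s_0}(\len_T\mid\Diamond T)
  =\min_{\sigma\in\Sigma_{s_0}(\Diamond T)}\E_{\sigma,s_0}(\len_T\mid\Diamond T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $s\in S'$ has a path to $T$ in $\M'$. Otherwise, as paths to $T$ avoid the
states of value $0$, every path of $\M$ from $s$ to $T$ would use a pair outside
$\Opt$. Lemma~\ref{lem:loss} would then give
$(1+\delta)\,\Pr_{\sigma,s}(\Diamond T)\le\Val(s)$ for all $\sigma$, and hence
$\Val(s)=0$.

So there is $p>0$ such that, from any state of $\M'$, choosing legal actions
uniformly at random reaches $T$ within $|S'|$ steps with probability at least
$p$. This strategy has expected length at most $|S'|/p$. Therefore
$\E'_{\sigma^*,s_0}(\len_T)$ is finite, which forces
$\Pr'_{\sigma^*,s_0}(\Diamond T)=1$, and Corollary~\ref{cor:cond} gives item~1.

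By the same corollary, every $\sigma\in\Sigma_{s_0}(\Diamond T)$ is a strategy of
$\M'$, and
\[
  \E_{\sigma^*,s_0}(\len_T\mid\Diamond T)=\E'_{\sigma^*,s_0}(\len_T)
  \le\E'_{\sigma,s_0}(\len_T)=\E_{\sigma,s_0}(\len_T\mid\Diamond T).
\]
This is item~2. \qed
\end{proof}

\begin{remark}\label{rem:finite}
The proof in~\cite{BCM} asserts that every optimal strategy has finite expected
length in $\M'$. This can fail for strategies with memory. Suppose that $s_0$ has
a self-loop action and an action leading surely to $T$, and play the latter at
time $n$ with probability $1/(n+2)$. Then $\len_T>n$ has probability $1/(n+1)$,
so the strategy is optimal but has infinite expected length. One strategy of
finite expected length is enough, and the proof above provides it.
\end{remark}

As in~\cite{BCM}, Line~2 is a call to a standard solver. In a finite MDP where
$T$ is reachable from every state, some deterministic memoryless strategy
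minimizes the expected time to $T$~\cite{BT}. Both this strategy and $\Val$ can
be computed by linear programming, so the algorithm runs in polynomial time on
rational inputs.

\section{Safety and Conditional Mean Payoff}

Here $W=\Box\neg\Bad$, and $\M$ carries a reward function
$R:S\times A\to\mathbb R$, which $\M'$ inherits. Let
$\Rew_n=\sum_{i<n}R(X_i,Y_i)$. Following~\cite{BCM}, we set
\begin{align*}
  \E'_{\sigma,s_0}(\MP)
  &=\liminf_{n\to\infty}\tfrac1n\,\E'_{\sigma,s_0}(\Rew_n),\\
  \E_{\sigma,s_0}(\MP\mid\Box\neg\Bad)
  &=\liminf_{n\to\infty}\tfrac1n\,\E_{\sigma,s_0}(\Rew_n\mid\Box\neg\Bad).
\end{align*}

\subsection*{Problem statement.}
Assuming $\Val(s_0)>0$, maximize $\E_{\sigma,s_0}(\MP\mid\Box\neg\Bad)$ over
$\sigma\in\Sigma_{s_0}(\Box\neg\Bad)$.

\subsection{Characterizing the Safest Strategies}

We first recover Theorem~2 of~\cite{BCM}, read as in Remark~\ref{rem:null}.

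\begin{theorem}\label{thm:safe}
Let $\Bad$ be a set of sinks of a finite MDP $\M$. For every state $s_0$,
$\Sigma_{s_0}(\Box\neg\Bad)=\Sigma^{\Opt}_{s_0}$.
\end{theorem}

\begin{proof}
If $\Val(s_0)=0$, both sets contain all strategies. Otherwise, note that bad
states have value $0$, so every path of $\M'$ is safe, and apply
Corollary~\ref{cor:cond}. \qed
\end{proof}

\subsection{Optimizing the Conditional Mean Payoff}

The second algorithm differs from the first only in its objectives.

\begin{algorithm}[ht]
\caption{(from~\cite{BCM})}\label{alg:safe}
\begin{algorithmic}[1]
  \State Build the MDP $\M'$ of Definition~\ref{def:pruned} for
  $W=\Box\neg\Bad$.
  \State Return a strategy $\sigma^*$ of $\M'$ that maximizes
  $\E'_{\sigma,s_0}(\MP)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{BCM}}]\label{thm:mp}
Let $\Bad$ be a set of sinks of a finite MDP $\M$ with rewards, and let
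$\Val(s_0)>0$. Every output $\sigma^*$ of Algorithm~\ref{alg:safe} satisfies:
\begin{enumerate}
  \item $\Pr_{\sigma^*,s_0}(\Box\neg\Bad)=\Val(s_0)$;
  \item $\displaystyle\E_{\sigma^*,s_0}(\MP\mid\Box\neg\Bad)
  =\max_{\sigma\in\Sigma_{s_0}(\Box\neg\Bad)}
  \E_{\sigma,s_0}(\MP\mid\Box\neg\Bad)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:safe}, the strategies of $\M'$ are exactly the optimal ones,
which gives item~1. For each of them, Corollary~\ref{cor:cond} gives
$\E_{\sigma,s_0}(\Rew_n\mid\Box\neg\Bad)=\E'_{\sigma,s_0}(\Rew_n)$ for all $n$.
Hence Line~2 and item~2 maximize the same function over the same set. \qed
\end{proof}

Line~2 is again standard. A finite MDP has a deterministic memoryless strategy of
maximal expected mean payoff, which can be computed by linear
programming~\cite[Chapter~9]{Put}. So this algorithm also runs in polynomial time
on rational inputs.

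\section{Discussion}

The second objective plays no role in Corollary~\ref{cor:cond}. Let
$\Val(s_0)>0$, and let $h$ be any measurable function of the path for which the
expectations below exist, for example a bounded or nonnegative one. Then
\[
  \sup_{\sigma\in\Sigma_{s_0}(W)}\E_{\sigma,s_0}(h\mid W)
  =\sup\big\{\E'_{\sigma,s_0}(h)\ \big|\
  \sigma\in\Sigma^{\Opt}_{s_0},\ \Pr'_{\sigma,s_0}(W)=1\big\},
\]
and the two sides have the same maximizers. For safety, the constraint
$\Pr'_{\sigma,s_0}(W)=1$ always holds. These are the two identities conjectured
in Section~6 of~\cite{BCM}, following a suggestion of Jakob Piribauer. They can
also be derived from~\cite{KMSW}, after a translation between the two models of
MDPs.

The first objective, in contrast, does matter. The proof of
Lemma~\ref{lem:squeeze} rests on Eq.~\ref{eq:limit}, which expresses $W$ as a
limit of events that depend on finitely many steps. B\"uchi and parity objectives
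are not of this form in general, and for them one should turn to the
measure-theoretic arguments of~\cite{KMST,KMSW}.

\end{document}
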